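# A short proof of dimension-independent rates for structured neural density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary, self-contained proof of a theorem of Vandermeulen, Tai and Aragam: a product of ReLU networks fitted with the $L^2$ loss learns a positive Lipschitz density at rate $n^{-1/(4+r)}$, up to logarithms, if the density is Markov to a graph with clique number $r$. Our proof needs no external approximation theorem, entropy bound or concentration inequality. It approximates each clique potential by a maximum of cones, which a network computes exactly, and it controls the sampling error with one exponential moment. For the same loss and the same kind of network, it yields the optimal rate $n^{-1/(2+r)}$, up to logarithms. The separate, non-neural estimator originally used to reach this rate is therefore unnecessary.

## 1 Introduction

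Neural networks are routinely used to learn distributions in very high dimension. Smoothness alone cannot explain this, since a Lipschitz density in $d$ variables can in general be learned only at rate $n^{-1/(2+d)}$. One possible explanation is conditional independence: in an image or a recording, a coordinate may interact directly with only a few others.

Vandermeulen, Tai and Aragam (2024), henceforth VTA, made this precise for densities that are Markov to a graph. They attach a ReLU network to each maximal clique, multiply the networks, and minimize the empirical $L^2$ loss. Their main result (Theorem 4.2) is that this estimator has error $\widetilde O_p(n^{-1/(4+r)})$, where $r$ is the largest clique size. A second argument, using a Scheffé tournament among products of histograms, gives the optimal exponent $1/(2+r)$ (Theorem 4.8). They ask whether a neural estimator with a tractable loss or algorithm can match it.

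In this work we obtain both theorems from one short argument. It rests on two observations. First, a nonnegative Lipschitz function is the upper envelope of the cones beneath its graph, and a network computes a finite envelope exactly with weights $0,\pm1$. Second, half of the squared error can be used to absorb the sampling noise. The inequality $e^u\le 1+u+u^2$ is then enough to give the optimal exponent.

## 2 Background and Related Work

This section reviews the closest results and identifies the sources of the tools we use.

### 2.1 Nonparametric Density Estimation

Minimizing the empirical $L^2$ loss over a growing class is a classical method. It is well known that fast rates follow when the variance of the excess loss is bounded by a multiple of its mean (Birgé and Massart, 1998). Lemma B.3 is an elementary instance of this principle. It is written with a negative quadratic term, as in the offset method of Liang, Rakhlin and Sridharan (2015). VTA instead bound the sampling error uniformly by Hoeffding's inequality, which is why their exponent contains $4+r$.

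### 2.2 Approximation by ReLU Networks

VTA import an approximation theorem and a covering bound from Schmidt-Hieber (2020, Theorem 5 and Lemma 5). The approximation theorem is the substantial input. Its proof builds networks that approximately multiply numbers, then uses them to approximate a partition of unity and local Taylor polynomials.

We use instead the extension formula of McShane (1934). Its realization by ReLU networks appears in Beck, Jentzen and Kuckuck (2022); see also Jentzen and Welti (2020). We arrange the comparisons in the usual binary tree to keep the depth logarithmic. For the covering bound we give the standard parameter-rounding argument, which is also the idea behind Schmidt-Hieber's Lemma 5.

### 2.3 Markov Random Fields

Let $\mathcal G$ be a graph on $[d]=\{1,\dots,d\}$. A density is *Markov* to $\mathcal G$ if two sets of coordinates are conditionally independent given any set that separates them in $\mathcal G$. We need only the consequence that two non-adjacent coordinates are independent given all the others.

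Positive Markov densities factor over cliques (Hammersley and Clifford, 1971). The textbook proof combines a four-term identity with Möbius inversion (Lauritzen, 1996). In Lemma A.1 we simply iterate that identity.

Other neural estimators have been studied under such factorizations. For Lipschitz densities, the two-stage method of Bos and Schmidt-Hieber (2024) has squared risk $\widetilde O(n^{-2/(2+r)}+n^{-2/d})$, which still involves $d$. Kwon et al. (2025) and Fan, Gu and Li (2025) attain the optimal exponent in total variation with diffusion models. They allow general smoothness, and their proofs require long analyses of the diffused score. Dai et al. (2025) treat compositional densities through a classification loss.

Thus neither the individual tools nor the attainability of the optimal exponent by some neural method is new. Our contribution is a short and complete proof, with the optimal exponent, for the estimator of VTA.

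## 3 MRF-Based Density Estimation with Neural Networks

As in VTA, densities are defined on $[0,1]^d$, and *positive* means positive at every point of this closed cube. Let $\mathcal C$ be the set of maximal cliques of $\mathcal G$, let $m=|\mathcal C|$, and let $r=\max_{C\in\mathcal C}|C|$.

### 3.1 The structured estimator

Let $\sigma(t)=\max(t,0)$, applied coordinatewise. A network on $[0,1]^k$ of depth $\ell\ge1$ and width $w\ge k$ computes

$$
h_0=x,\qquad h_j=\sigma(A_jh_{j-1}+v_j)\in\mathbb R^w\quad(1\le j\le \ell),\qquad q(x)=A_{\ell+1}h_\ell\in\mathbb R .
$$

Its parameters are the entries of the $A_j$ and $v_j$. Let $\mathcal F_k(\ell,w,s,F)$ consist of the functions $q$ with $\|q\|_\infty\le F$ that are computed with all parameters in $[-1,1]$ and at most $s$ of them nonzero. This is the network class used by VTA.

For $N$ a power of two and $F\ge1$, put

$$
\mathcal F^*(N,F)=\Big\{x\mapsto\prod_{C\in\mathcal C}q_C(x_C)\ :\ q_C\in\mathcal F_{|C|}\big(3+\log_2N,\ 2rN,\ 16rN,\ F\big)\Big\}.
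$$

Given i.i.d. samples $X_1,\dots,X_n$ from $p$, the estimator minimizes

$$
R_n(f)=\|f\|_2^2-\frac2n\sum_{i=1}^nf(X_i)
$$

over this class. A minimizer exists because the admissible parameters form a nonempty compact set on which the loss is continuous. We write $\hat p_n$ for any measurable choice of minimizer.

### 3.2 Main result

**Theorem 3.1.** *Let $\mathcal G$ be a finite graph with $m$ maximal cliques and clique number $r$. For $n\ge3$, let $N_n$ be the largest power of two not exceeding $n^{r/(2+r)}$, let $F_n=(\log n)^{1/m}$, and let $\hat p_n$ minimize $R_n$ over $\mathcal F^*(N_n,F_n)$. Then every positive Lipschitz density $p$ that is Markov to $\mathcal G$ satisfies*

$$
\mathbb E\|\hat p_n-p\|_2^2=O\big(n^{-2/(2+r)}\log^3n\big).
$$

*Consequently $\|\hat p_n-p\|_1\le\|\hat p_n-p\|_2\in\widetilde O_p(n^{-1/(2+r)})$.*

The proof is in Appendices A and B. Since $n^{-1/(2+r)}\le n^{-1/(4+r)}$, the theorem contains Theorem 4.2 of VTA and its $L^2$ form, their Theorem B.1. The architecture depends only on $\mathcal G$ and $n$. In particular, the slow growth of $F_n$ removes any need to know a bound on the potentials of $p$.

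As in VTA, dimension independence refers to the exponent. The constants, and the sample size from which the bound applies, depend on $\mathcal G$ and $p$.

### 3.3 Consequences of the Main Result

**The optimal rate.** Theorem 3.1 also contains Theorem 4.8 of VTA, and its exponent cannot be improved (VTA, Appendix E). This answers their question as far as the loss is concerned. We make no claim about the cost of finding a minimizer.

**Images, sequences and trees.** If pixels interact up to $t$ steps apart, with diagonal steps allowed, then $r\le(t+1)^2$ and the rate is $n^{-1/((t+1)^2+2)}$. For sequences with interactions of range $t$ it is $n^{-1/(t+3)}$, and for trees it is $n^{-1/4}$, all up to logarithms.

**The original network sizes.** The argument does not depend on our choice of sizes. It also applies to those of VTA, where it removes their logarithmic factor.

**Corollary 3.2.** *Let $p$ be as in Theorem 3.1. Use the depths, widths and sparsity of VTA (Appendix B), with $F$ either a sufficiently large constant, as there, or $F=F_n$. Then $\mathbb E\|\hat p_n-p\|_2^2=O(n^{-2/(4+r)})$.*

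## 4 Conclusion

Dimension-independent rates for $L^2$-minimizing networks follow from a four-term identity, a maximum of cones, a count of rounded parameters and one exponential moment. The gap between $4+r$ and $2+r$ came from the analysis and the resulting choice of network size, and is not inherent in the loss. Whether a practical optimizer attains the same rate is not addressed here.

## A Notation and Preliminaries

We write $|\cdot|_1,|\cdot|_\infty$ for vector norms and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for function norms on the unit cube. A *$\delta$-net* of a function class is a subset that contains a function within uniform distance $\delta$ of each member. Changing one factor at a time shows that, for $a_i,b_i\in[-F,F]$,

$$
\Big|\prod_{i=1}^ma_i-\prod_{i=1}^mb_i\Big|\le F^{m-1}\sum_{i=1}^m|a_i-b_i|. \tag{1}
$$

For an integer $K\ge1$, call a function $\psi$ on a unit cube *$K$-regular* if $0\le\psi\le K$ and $|\psi(x)-\psi(y)|\le K|x-y|_1$ for all $x,y$.

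**Lemma A.1.** *If $p$ is positive, Lipschitz and Markov to $\mathcal G$, then $p(x)=\prod_{C\in\mathcal C}\psi_C(x_C)$ with every $\psi_C$ being $K$-regular for some $K$.*

*Proof.* For a function $g$ and $S\subseteq[d]$, let $g_S(x)$ be the value of $g$ after the coordinates of $x$ outside $S$ are set to zero.

Suppose $S$ contains distinct non-adjacent vertices $i,j$. Conditional independence gives $p=\alpha\beta$, where

$$
\alpha=\int p\,dx_i,\qquad \beta=\frac{\int p\,dx_j}{\iint p\,dx_i\,dx_j}.
$$

This holds almost everywhere, and hence everywhere by continuity. Since $\alpha$ does not depend on $x_i$ and $\beta$ does not depend on $x_j$, we have $p_{S\setminus\{i\}}=\alpha_S\,\beta_{S\setminus\{i,j\}}$ and $p_{S\setminus\{j\}}=\alpha_{S\setminus\{i,j\}}\,\beta_S$. Therefore

$$
p_S=\frac{p_{S\setminus\{i\}}\;p_{S\setminus\{j\}}}{p_{S\setminus\{i,j\}}}.
$$

Start from $p=p_{[d]}$ and apply this identity whenever an index set is not a clique. The sets shrink, so the process ends with $p$ written as a product of integer powers of functions $p_S$, where each $S$ is a clique or empty.

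Assign each such $S$ to one maximal clique containing it, and let $\psi_C$ be the product of the factors assigned to $C$. It depends only on $x_C$. Each $p_S$ is Lipschitz with values in $[\min p,\max p]\subset(0,\infty)$, so each $\psi_C$ is positive, bounded and Lipschitz. ∎

## B Proof of Theorem 3.1

We first approximate one potential, then count networks, and then bound the risk of the minimizer.

**Lemma B.1.** *Let $\psi$ be $K$-regular on $[0,1]^k$ and let $N\ge K$ be a power of two. Then some $q\in\mathcal F_k(3+\log_2N,\,2kN,\,16kN,\,K)$ satisfies*

$$
0\le q\le\psi\le q+2kKN^{-1/k}.
$$

*Proof.* Let $b=\lfloor N^{1/k}\rfloor\ge N^{1/k}/2$, and divide the cube into $b^k\le N$ equal subcubes. List their centers as $z_1,\dots,z_N$, with repetitions if necessary. Define

$$
c_j(x)=\sigma\Big(\frac{\psi(z_j)}K-|x-z_j|_1\Big),\qquad q=K\max_{j\le N}c_j .
$$

Regularity gives $0\le Kc_j\le\psi$ for every $j$. Each $x$ has a center with $|x-z_j|_1\le k/(2b)\le kN^{-1/k}$, and for this center

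$$
q(x)\ge\psi(z_j)-K|x-z_j|_1\ge\psi(x)-2kKN^{-1/k}.
$$

The following network computes $q$ exactly. Unused units have zero parameters.

1. The first layer has the $2kN$ units $\sigma(\pm(x_i-z_{j,i}))$. It uses at most $4kN$ nonzero parameters.
2. The second layer computes $c_1,\dots,c_N$, using $|t|=\sigma(t)+\sigma(-t)$. It uses at most $(2k+1)N$.
3. Each of the next $\log_2N$ layers pairs up the current values and replaces each pair $u,v\ge0$ by $\max(u,v)=\sigma(u-v)+\sigma(v)$. The values $u,v$ are sums over disjoint sets of at most two units of the preceding layer. So each of the $N-1$ comparisons uses two units and at most six weights.
4. The last hidden layer holds $K\le N$ copies of the maximum, and the output adds them. This uses at most $3K$ weights.

All weights are $0$ or $\pm1$, and all biases lie in $[-1,1]$. At most $(6k+10)N\le16kN$ parameters are nonzero. ∎

**Lemma B.2.** *Let $\Lambda=(\ell+1)(w+1)^{\ell+1}$. For every integer $n\ge1$, the class $\mathcal F_k(\ell,w,s,F)$ has a $(1/n)$-net of size at most $(3n\Lambda^2)^s$.*

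*Proof.* Write $h_{\ell+1}=q$. By induction, $|h_j|_\infty\le(w+1)^j$. Suppose the parameters of two networks differ entrywise by at most $\eta$. Then $e_j=|h_j-h_j'|_\infty$ satisfies

$$
e_0=0,\qquad e_j\le we_{j-1}+\eta(w+1)^j.
$$

Hence $e_j\le j\eta(w+1)^j$, and the outputs differ by at most $\Lambda\eta$.

Take $\eta=1/(n\Lambda)$ and round every parameter down to a multiple of $\eta$. Networks with the same rounding are within $1/n$ of each other. A rounded vector has at most $s$ nonzero entries. Each is specified by one of at most $(\ell+1)w(w+1)\le\Lambda$ positions and one of $2n\Lambda$ values. So at most $(1+2n\Lambda^2)^s$ rounded vectors occur. Choose one member of the class for each. ∎

**Lemma B.3.** *Let $p\le B$ be a density on $[0,1]^d$. Let $\mathcal F$ be a class of continuous functions with $\|f\|_\infty\le B$ that has a $\delta$-net $\mathcal N$ of size $M$. If $\hat p_n$ minimizes $R_n$ over $\mathcal F$, then for every $f^*\in\mathcal F$,*

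$$
\mathbb E\|\hat p_n-p\|_2^2\le2\|f^*-p\|_2^2+\frac{16B\log M}{n}+12B\delta .
$$

*Proof.* Put

$$
\nu_n(g)=\frac1n\sum_{i=1}^ng(X_i)-\int gp,\qquad Z(f)=2\nu_n(f-p)-\tfrac12\|f-p\|_2^2 .
$$

Expanding the square gives

$$
R_n(f)-R_n(p)=\|f-p\|_2^2-2\nu_n(f-p)=\tfrac12\|f-p\|_2^2-Z(f). \tag{2}
$$

Note that $B\ge1$, because $p$ integrates to one. If $f,f'\in\mathcal F$ and $\|f-f'\|_\infty\le\delta$, then $|Z(f)-Z(f')|\le4\delta+2B\delta\le6B\delta$. Since $R_n(\hat p_n)\le R_n(f^*)$, identity (2) yields

$$
\tfrac12\|\hat p_n-p\|_2^2\le R_n(f^*)-R_n(p)+\max_{f\in\mathcal N}Z(f)+6B\delta . \tag{3}
$$

Also by (2), $R_n(f^*)-R_n(p)$ has mean $\|f^*-p\|_2^2$.

It remains to bound the maximum. Fix $f\in\mathcal N$ and let $U=(f-p)(X_1)/(4B)$. Then $|U|\le1/2$, and $p\le B$ gives $\mathbb EU^2\le\|f-p\|_2^2/(16B)$. Since $e^u\le1+u+u^2$ on $[-1,1]$,

$$
\mathbb Ee^{U}\le1+\mathbb EU+\mathbb EU^2\le\exp\Big(\mathbb EU+\frac{\|f-p\|_2^2}{16B}\Big).
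$$

By independence,

$$
\mathbb Ee^{nZ(f)/(8B)}=\Big[\mathbb E\exp\Big(U-\mathbb EU-\frac{\|f-p\|_2^2}{16B}\Big)\Big]^n\le1 .
$$

Jensen's inequality now gives

$$
\mathbb E\max_{f\in\mathcal N}Z(f)\le\frac{8B}n\log\sum_{f\in\mathcal N}\mathbb Ee^{nZ(f)/(8B)}\le\frac{8B\log M}n .
$$

Take expectations in (3) and multiply by two. ∎

*Proof of Theorem 3.1.* Take $K$ and the $\psi_C$ from Lemma A.1. Write $N=N_n$ and $F=F_n$, and let $n$ be large enough that $N,F\ge K$. Then $p$ and all members of $\mathcal F^*(N,F)$ are bounded in absolute value by $B=F^m=\log n$.

Apply Lemma B.1 to each $\psi_C$, and let $f^*\in\mathcal F^*(N,F)$ be the product of the resulting networks. By (1),

$$
\|f^*-p\|_2\le\|f^*-p\|_\infty\le2mrK^mN^{-1/r}.
$$

Apply Lemma B.2 to each factor class, with $\ell=3+\log_2N$, $w=2rN$ and $s=16rN$. By (1), the products of net elements form an $(mB/n)$-net of $\mathcal F^*(N,F)$. Since $N\le n$, its size $M$ satisfies

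$$
\log M\le16mrN\log(3n\Lambda^2)=O(N\log^2n).
$$

Lemma B.3 therefore gives

$$
\mathbb E\|\hat p_n-p\|_2^2\le 8m^2r^2K^{2m}N^{-2/r}+\frac{16B\log M+12mB^2}{n}=O\Big(N^{-2/r}+\frac{N\log^3n}{n}\Big).
$$

As $N\asymp n^{r/(2+r)}$, this is $O(n^{-2/(2+r)}\log^3n)$. The last assertion of the theorem follows from the Cauchy–Schwarz and Markov inequalities. ∎

## C Proof of Corollary 3.2

For a clique of size $k$, VTA take

$$
\ell=8+(\mu+5)(1+\lceil\log_2k\rceil),\qquad w=6(k+1)N_0,\qquad s=\lfloor141(r+2)^{r+3}N_0(\mu+6)\rfloor .
$$

Here $N_0=n^{r/(4+r)}$ and $\mu=\frac{r+1}{r+4}\log_2n$, rounded to integers. We read their logarithm in base two, as their approximation bound requires.

Let $N$ be the largest power of two not exceeding $N_0$, and let $n$ be large enough that $N,F\ge K$. Then $\ell\ge3+\log_2N$, $w\ge2kN$ and $s\ge16kN+2\ell$. Lengthen the network of Lemma B.1 to depth $\ell$ by passing the nonnegative maximum through single units $\sigma(u)=u$. This costs at most two weights per added layer, so the network belongs to their class.

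Now repeat the proof of Theorem 3.1. The squared approximation error is $O(N_0^{-2/r})$, Lemma B.2 gives $\log M=O(N_0\log^3n)$, and $B=F^m=O(\log n)$. Hence

$$
\mathbb E\|\hat p_n-p\|_2^2=O\big(n^{-2/(4+r)}+n^{-4/(4+r)}\log^4n\big)=O\big(n^{-2/(4+r)}\big).\qquad∎
$$
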